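# Double-layered transient frequency control with near-minimal effort for linearized power networks under bounded, previewed injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the control effort needed to keep targeted bus frequencies in safe intervals when the power injections can be forecast $H$ seconds ahead. We consider linearized swing dynamics with eventually constant, balanced injections. We design a two-layer controller, with a centralized bottom layer, that guarantees frequency invariance, recovery in a prescribed time, and global convergence for arbitrary forecasts. Suppose in addition that the targeted frequencies start safe, the initial state and injections obey a known bound, the forecasts are exact, and $H$ exceeds a threshold. Then the total effort is at most $1+C/H^2$ times the least effort that achieves safety with the whole future known. This rate is optimal when two targeted buses share the tightest upper frequency limit and the bound is large enough. With two or more targeted buses and no bound on the injections, no finite factor is achievable.

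## I. Introduction

Protection relays respond to the frequency of individual buses, so these frequencies must be kept within limits during transients. The power used for this purpose comes from storage and flexible loads, and it is costly. Several controllers are known to enforce the limits without destabilizing the network. We ask how close such a controller can come to the least possible effort, and how much forecast it needs to do so.

*Literature review:* Zhang and Cortés [1] combine a sampled model predictive control (MPC) layer with a real-time barrier layer, building on [2], [3]. Their main theorem establishes frequency invariance, attractivity, and global convergence for the linearized network under a centralized controller, and they also give a regional implementation. Their later work [4] treats nonlinear swing dynamics, with local stability and a distributed solver. In [1] and [4], low effort is a design goal supported by simulations, but the closed-loop effort is not bounded in terms of the optimum. Subsequent designs use reinforcement learning [5], steady-state optimization with a safety corrector [6], and decentralized dynamic barrier filters [7]. To our knowledge, none of them provides such a bound either.

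Bounds of this kind, called competitive ratios, are common in online optimization. Averaging fixed-horizon plans yields the ratio $1+O(1/H)$ under growth conditions on the costs [8], [9], while for pure constraint chasing a forecast need not help at all [9]. For unconstrained linear systems with strongly convex costs, predictive control approaches the ratio one exponentially in $H$ [10]. The constrained analysis in [11] bounds regret under assumptions on the active constraints. Our problem has hard state constraints and no state cost, and we make no assumption on which constraints are active.

We borrow the two-layer structure from [1], the averaging of overlapping plans from [8], and the rotation of the stage cost from economic MPC [12]. Our squared-cosine weights are modeled on the IMS localization formula [13], and the exponential weight in Lemma IV.4 on Agmon estimates [14].

*Statement of contribution:* We work with the model and the injection assumption of [1].

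1. We give a controller that satisfies every conclusion of the main theorem of [1], for arbitrary forecasts and initial states. Its recovery time can moreover be prescribed (Theorem IV.6(a)).
2. For safe initial frequencies, bounded data, exact forecasts, and large enough $H$, the same controller has competitive ratio $1+C/H^2$. The constant does not depend on how long the disturbance lasts, and bounded inexact forecasts contribute an additive term (Theorem IV.6(b)). The controller of [1] has no finite ratio (Remark IV.7).
3. If two targeted buses share the tightest upper limit and the bound on the data is large enough, no controller has ratio below $1+c/H^2$ (Theorem V.1). The exponential rate of unconstrained control is therefore unattainable here. With two or more targeted buses, the bound on the data cannot be dropped (Proposition V.2).

We do not treat regional implementations or nonlinear power flows.

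## II. Preliminaries

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, $\|\cdot\|_I$ for the $L^2$ norm on an interval $I$, and $\|\cdot\|$ when $I=[0,\infty)$. Let $a_+=\max\{a,0\}$ and $\operatorname{osc}y=\max_i y_i-\min_i y_i$. The vector of ones is $\mathbf 1$, and $1_I$ is the indicator function of $I$. The space $H^1_{\rm loc}$ consists of locally absolutely continuous signals with locally square integrable derivative. Inputs are locally square integrable, and statements about inputs and derivatives are understood up to null sets.

*Algebraic graph theory:* Consider a connected undirected graph on $\mathcal I=\{1,\dots,n\}$ with edge-by-node incidence matrix $D$ and a positive diagonal matrix $Y_b$ of edge weights. The Laplacian $L=D^TY_bD$ is positive semidefinite, with kernel spanned by $\mathbf 1$. Each of its proper principal submatrices is positive definite.

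## III. Problem statement

This section presents the network model and makes the effort requirement quantitative.

### A. Power network model

Let $f$ be the line flows, $\omega$ the frequency deviations, and $p$ the power injections. The inertia and damping matrices $M$ and $E$ are positive diagonal, and $Y_b$ contains the line susceptances. As in [1],

$$\dot f=Y_bD\omega,\qquad M\dot\omega=-E\omega-D^Tf+p+\alpha. \tag{1}$$

The input $\alpha$ takes values in the space $\mathbb A$ of vectors supported on the controlled buses $\mathcal I^u$. The targeted buses form a nonempty set $\mathcal T\subseteq\mathcal I^u$, and we label the buses so that $1\in\mathcal T$. Each $i\in\mathcal T$ has a safe interval $S_i=[\underline\omega_i,\bar\omega_i]$ with $\underline\omega_i<0<\bar\omega_i$. Let $\nu>0$ be the largest number such that $[-\nu,\nu]\subseteq S_i$ for all $i\in\mathcal T$.

**Assumption III.1** *(Eventually constant injections [1]).* The signal $p$ is piecewise continuous, and there are $\bar t<\infty$ and $p^*$ with $\mathbf 1^Tp^*=0$ such that $p(t)=p^*$ for $t\ge\bar t$.

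Define relative angles $\lambda$ by $L\lambda=D^Tf$ and $\lambda_1=0$. Then $f-Y_bD\lambda$ is constant in time, and

$$\dot\lambda=\omega-\omega_1\mathbf 1,\qquad M\dot\omega=-E\omega-L\lambda+p+\alpha. \tag{2}$$

We abbreviate (2) as $\dot x=Ax+B(p+\alpha)$, where $x=(\lambda,\omega)$ belongs to $\mathcal X=\{x:\lambda_1=0\}\cong\mathbb R^{2n-1}$. The two blocks of any $\xi\in\mathcal X$ are denoted $\xi^\lambda$ and $\xi^\omega$.

LaSalle's principle, applied to $\lambda^TL\lambda+\omega^TM\omega$, shows that $A$ is Hurwitz. Hence the open-loop trajectory $x^o$, obtained from $x(0)$ with $\alpha=0$, converges to $x_\infty=(\lambda_\infty,0)$, where $L\lambda_\infty=p^*$.

### B. Control requirements

A *scenario* is a pair $(x(0),p)$ satisfying Assumption III.1. An input is *safe* if it yields $\omega_i(t)\in S_i$ for all $i\in\mathcal T$ and $t\ge0$. Given weights $c_i>0$, define

$$J(\alpha)=\int_0^\infty\sum_{i\in\mathcal I^u}c_i\alpha_i^2\,dt,\qquad J^*=\inf\{J(\alpha):\alpha\text{ is safe}\}.$$

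The infimum is over all safe inputs, chosen with full knowledge of $p$. Let $\mathcal P_\rho$ be the set of scenarios with $|x(0)|\le\rho$, $\sup_t|p(t)|\le\rho$, and $\omega_i(0)\in S_i$ for all $i\in\mathcal T$. This class places no restriction on $\bar t$ or on how fast $p$ varies.

We impose the following requirements.

- **(i)** *Frequency invariance:* for each $i\in\mathcal T$, if $\omega_i(0)\in S_i$, then $\omega_i(t)\in S_i$ for all $t\ge0$.
- **(ii)** *Frequency attractivity:* $\omega_i(t)\in S_i$ for all $i\in\mathcal T$ and $t\ge t_0$, where $t_0>0$ is chosen in advance.
- **(iii)** *Global convergence:* $x(t)\to x_\infty$, so that (1) reaches its open-loop equilibrium.
- **(iv)** *Lipschitz feedback:* once the controller is initialized, its output is Lipschitz in the current and sampled states.
- **(v)** *Economic cooperation:* $J(\alpha)\le\Lambda J^*$ on $\mathcal P_\rho$, with $\Lambda$ close to one.

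In what follows, $K$ denotes constants that depend only on the network data, including the sets $\mathcal I^u,\mathcal T$, the weights, and the safe intervals. Constants denoted $C$ may also depend on $\rho$. Both may change from line to line.

## IV. Centralized double-layered controller

The control signal has the form

$$\alpha=\alpha_{MPC}+\alpha_{DF}. \tag{3}$$

The bottom layer computes plans on overlapping time windows and blends them. A blend of safe plans has safe frequencies, but it is not a trajectory of (2). Simply tracking these frequencies would let angle errors accumulate, and maintaining a wrong angle costs effort indefinitely. An alignment filter removes these errors without leaving the safe intervals. The top layer then tracks the filtered frequencies.

The design parameters are positive numbers $R,\tau,\gamma,\Gamma,t_0$, with $2\tau\le H$. Set $h=\tau\lfloor H/(2\tau)\rfloor$, so that $\max\{\tau,H/4\}\le h\le H/2$.

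### A. Bottom layer design via overlapping plans and filters

For $j=0,1,\dots$, let $s_j=(j-1)_+h$ and $W_j=[s_j,(j+1)h]$. Define

$$\phi_j(t)=\cos^2\frac{\pi(t-jh)}{2h}\quad\text{on }W_j,\qquad \phi_j=0\quad\text{elsewhere}.$$

For $t\ge0$, these weights satisfy

$$\sum_j\phi_j=1,\qquad\sum_j|\dot\phi_j|\le\frac\pi h,\qquad\sum_{j:\phi_j>0}\frac{\dot\phi_j^2}{\phi_j}\le\frac{\pi^2}{h^2}. \tag{4}$$

*1) Forecast filter.* As in [1], the current injection is measured. At time $s_j$, the controller also receives a piecewise continuous forecast $p_j^{fcst}$ on $W_j$. The errors

$$\varepsilon_l=\sup_{W_l}|p_l^{fcst}-p|,\qquad\varepsilon_l'=\sup_{W_l}|p(s_l)-p|$$

are known by then for $l\le j-2$. The forecast used on $W_j$ is

$$\hat p_j=\begin{cases}p_j^{fcst}&\text{if }\sum_{l\le j-2}(\varepsilon_l-\varepsilon_l')\le\Gamma,\\ p(s_j)&\text{otherwise.}\end{cases} \tag{5}$$

Exact forecasts always pass this test. We measure the error of the forecasts in use by

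$$\eta^2=\sum_j\|\hat p_j-p\|_{W_j}^2 .$$

The controller computes $x^o$ online from $x(0)$ and the measured injections. It predicts $x^o$ on $W_j$ by solving $\dot{\hat x}_j=A\hat x_j+B\hat p_j$ with $\hat x_j(s_j)=x^o(s_j)$. Since $A$ is Hurwitz,

$$\|\hat x_j-x^o\|_{W_j}\le K\|\hat p_j-p\|_{W_j},\qquad\sup_{W_j}|\hat x_j-x^o|\le K\sup_{W_j}|\hat p_j-p|. \tag{6}$$

*2) MPC component.* Let $P$ solve $A^TP+PA=-I$, and fix $c_0>0$ with $c_0|PB|^2<\min_ic_i$. The quadratic form

$$\ell(z,u)=\sum_{i\in\mathcal I^u}c_iu_i^2+c_0\big(|z|^2-2z^TPBu\big)$$

is positive definite on $\mathcal X\times\mathbb A$. Along $\dot z=Az+Bu$, its second term equals $-c_0\frac d{dt}(z^TPz)$. If $z(0)=0$ and $u\in L^2$, then $z(t)\to0$, and hence

$$\int_0^\infty\ell(z,u)\,dt=J(u). \tag{7}$$

At time $s_j$, the MPC component solves the convex problem

$$\begin{aligned}\min_{z,u}\quad&\int_{W_j}\phi_j\,\ell(z,u)\,dt\\ \text{s.t.}\quad&\dot z=Az+Bu,\quad u(t)\in\mathbb A,\\ &(\hat x_j+z)^\omega_i(t)\in S_i\quad\text{for }i\in\mathcal T,\ t\in W_j,\\ &\sup_{W_j}|z|\le R,\quad\sup_t\|u\|_{[t,t+1]\cap W_j}\le R,\\ &z(0)=0\quad\text{if }j=0.\end{aligned} \tag{8}$$

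Here $z$ is the planned deviation from the open-loop trajectory. For $j\ge1$, both of its endpoints are free.

The feasible set is closed, bounded, and convex in $H^1\times L^2$, and the objective is continuous and strictly convex. Thus a feasible problem has a unique solution $(z_j,u_j)$. If (8) is infeasible, set $(z_j,u_j)=(0,0)$. The plans are blended according to

$$\alpha_{MPC}=\sum_j\phi_ju_j,\qquad\tilde z=\sum_j\phi_jz_j,\qquad\tilde x=(\tilde\lambda,\tilde\omega)=\sum_j\phi_j(\hat x_j+z_j). \tag{9}$$

Then $\tilde x(0)=x(0)$ and $\dot{\tilde x}=A\tilde x+B(p+\alpha_{MPC})+d$, with defect

$$d=\sum_j\dot\phi_j(\hat x_j+z_j)+B\sum_j\phi_j(\hat p_j-p). \tag{10}$$

*3) Alignment filter.* Let $I_k=[k\tau,(k+1)\tau)$ and $b(t)=\sin^2(\pi t/\tau)$. For $i\in\mathcal T$, let $q_i(t)$ be the projection of $\tilde\omega_i(t)$ onto $S_i$. Because $\tau$ divides $h$, the signal $q$ is known on all of $I_k$ at time $k\tau$.

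Set $\sigma_k=1$ if $\int_{I_k}bq_1\,dt\le0$, and $\sigma_k=-1$ otherwise. Put $\mu=\nu\tau/4$. From the sampled state, compute for $i\in\mathcal T$

$$\begin{aligned}\delta_{k,i}&=\lambda_i(k\tau)-\tilde\lambda_i(k\tau),&\Delta_{k,i}&=\max_{l\in\mathcal T}\sigma_k\delta_{k,l}-\sigma_k\delta_{k,i},\\ m_{k,i}&=\int_{I_k}b\,(\nu-\sigma_kq_i)\,dt,&a_{k,i}&=\min\Big\{1,\frac{\Delta_{k,i}}{\max\{m_{k,i},\mu\}}\Big\}.\end{aligned} \tag{11}$$

On $I_k$, the filter outputs the reference frequency

$$r_i=q_i+a_{k,i}\,b\,(\sigma_k\nu-q_i)+(1-t/t_0)_+\big(\omega_i(0)-q_i(0)\big). \tag{12}$$

The second term moves every targeted frequency toward the same safe value $\sigma_k\nu$. One direction is enough because only angle differences matter. The third term is nonzero only at initially unsafe buses.

### B. Top layer design through direct feedback

Let $\alpha_{DF,i}=0$ for $i\notin\mathcal T$. For $i\in\mathcal T$, let

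$$\alpha_{DF,i}=M_i\big(\dot r_i-\gamma(\omega_i-r_i)\big)+E_i\omega_i+[D^Tf]_i-p_i-\alpha_{MPC,i}. \tag{13}$$

This law uses the same local measurements as the top layer of [1]. The next result describes how the network responds when the targeted frequencies are imposed.

**Lemma IV.1** *(Prescribing the targeted frequencies).* Consider $\dot\xi=A\xi+Bv-d$ for $t\ge s$, where $d$ is any locally square integrable signal in $\mathcal X$ and $v$ is supported on $\mathcal T$. Given $\xi(s)$, every $H^1_{\rm loc}$ signal with the matching initial value is realized as $\xi^\omega_{\mathcal T}$ by a unique $v$. Moreover, there is $\kappa>0$, depending only on the network data, such that

$$|\xi(t)|+|v(t)|\le K\Big(e^{-\kappa(t-s)}|\xi(s)|+g(t)+\int_s^te^{-\kappa(t-t')}g(t')\,dt'\Big), \tag{14}$$

where $g=|\xi^\lambda_{\mathcal T}|+|\xi^\omega_{\mathcal T}|+|\dot\xi^\omega_{\mathcal T}|+|d|$. In particular, if $\xi(s)=0$, then $\|\xi\|_I+\|v\|_I\le K\|g\|_I$ on every interval $I$ starting at $s$.

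*Proof.* Once $\xi^\omega_{\mathcal T}$ is given, $\xi^\lambda_{\mathcal T}$ is determined by

$$\dot\xi_i^\lambda=\xi_i^\omega-\xi_1^\omega-d_i^\lambda. \tag{15}$$

Let $\mathcal N=\mathcal I\setminus\mathcal T$. The components of $\xi$ on $\mathcal N$, if any, solve a linear system whose forcing is bounded by $Kg$ and does not involve $v$. Its homogeneous part is

$$\dot\lambda_{\mathcal N}=\omega_{\mathcal N},\qquad M_{\mathcal N}\dot\omega_{\mathcal N}=-E_{\mathcal N}\omega_{\mathcal N}-L_{\mathcal N\mathcal N}\lambda_{\mathcal N}.$$

This system is exponentially stable because its three coefficient matrices are positive definite. Variation of constants gives (14) for $\xi$. The equations for $\dot\xi^\omega_{\mathcal T}$ then determine $v$ and give $|v|\le K(|\xi|+g)$. The $L^2$ bound follows from Young's convolution inequality. ∎

In closed loop, $\xi=x-\tilde x$ satisfies the equation of Lemma IV.1 with $\xi(0)=0$, $v=\alpha_{DF}$, and $d$ given by (10). We now bound the corresponding function $g$.

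**Lemma IV.2** *(Tracking and angle alignment).* The closed-loop system has a unique solution on $[0,\infty)$, and $\omega_i\equiv r_i$ for $i\in\mathcal T$.

Call $k$ *regular* if, for every $i\in\mathcal T$, we have $m_{k,i}\ge\mu$, $q_i=\tilde\omega_i$ on $I_k$, and the third term of (12) vanishes on $I_k$. For regular $k$,

$$\operatorname{osc}\delta_{k+1}\le(\operatorname{osc}\delta_k-\mu)_++2\int_{I_k}|d^\lambda|\,dt, \tag{16}$$

$$g\le K_\tau\big(1+|\dot{\tilde\omega}|\big)\operatorname{osc}\delta_k+|d|+\int_{I_k}|d|\,dt\quad\text{on }I_k, \tag{17}$$

where $K_\tau$ depends only on $\tau$ and the network data.

*Proof.* Since $b$ vanishes at the sampling times, $r_i\in H^1_{\rm loc}$. On each $I_k$, the closed loop is a linear differential equation with square integrable forcing, which gives existence and uniqueness. By (13), $\frac d{dt}(\omega_i-r_i)=-\gamma(\omega_i-r_i)$. As $r_i(0)=\omega_i(0)$, we obtain $\omega_i\equiv r_i$.

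For regular $k$, we have $\xi_i^\omega=a_{k,i}b(\sigma_k\nu-q_i)$ on $I_k$, so

$$\sigma_k\int_{I_k}\xi_i^\omega\,dt=a_{k,i}m_{k,i}=\min\{m_{k,i},\Delta_{k,i}\}.$$

Integrating (15) yields

$$\sigma_k\delta_{k+1,i}=\Big(\max_l\sigma_k\delta_{k,l}-a_{k,1}m_{k,1}\Big)-(\Delta_{k,i}-m_{k,i})_+-\sigma_k\int_{I_k}d_i^\lambda\,dt.$$

The first term does not depend on $i$, and $0\le(\Delta_{k,i}-m_{k,i})_+\le(\operatorname{osc}\delta_k-\mu)_+$. This proves (16).

Next, $a_{k,i}\le\operatorname{osc}\delta_k/\mu$ and $q_i\in S_i$. Hence $|\xi_i^\omega|\le K_\tau\operatorname{osc}\delta_k$ and $|\dot\xi_i^\omega|\le K_\tau(1+|\dot{\tilde\omega}|)\operatorname{osc}\delta_k$. Since $\delta_{k,1}=0$, we also have $|\delta_{k,i}|\le\operatorname{osc}\delta_k$. Integrating (15) from $k\tau$ bounds $\xi^\lambda_{\mathcal T}$ and gives (17). ∎

**Remark IV.3** *(Lipschitz continuity).* The law (13) is affine in $x(t)$. The sample $x(k\tau)$ enters only through $a_{k,i}$, which is globally Lipschitz in it. Thus (iv) holds, with a Lipschitz constant that is locally square integrable in time. The optimization (8) lies outside this feedback loop and sees the state only through the initialization $x^o(0)=x(0)$. We claim neither Lipschitz dependence on that initialization nor continuity of $\alpha$ in time. •

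### C. Closed-loop safety, convergence, and effort analysis

To compare the plans with the optimal input, we must show that the bound $R$ in (8) does not exclude that input. This needs an argument because $J^*$ can be arbitrarily large on $\mathcal P_\rho$.

**Lemma IV.4** *(Uniform bounds on the optimal trajectory).* For every scenario in $\mathcal P_\rho$, the value $J^*$ is finite and attained by an input $\alpha^*$. This input and its trajectory $x^*$ satisfy

$$\sup_t|x^*(t)|\le C,\qquad\sup_t\|\alpha^*\|_{[t,t+1]}\le C.$$

*Proof.* Zero is interior to $S_i$. We can therefore choose smooth $S_i$-valued frequencies that start at $\omega_i(0)$, vanish eventually, and have integral $\lambda_{\infty,i}-\lambda_i(0)$. Realize them by Lemma IV.1, with $\xi=x-x_\infty$ and $d=B(p^*-p)$. Then $g$ is bounded with compact support, so the resulting safe input lies in $L^2$. The safe inputs in $L^2$ thus form a nonempty closed convex set, and $\alpha^*$ exists.

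Let $\Sigma=\sup|x^*|$ and $U=\sup_t\|\alpha^*\|_{[t,t+1]}<\infty$. Since $A$ is Hurwitz,

$$\Sigma\le C(1+U). \tag{18}$$

Define a comparison curve $x^c$ by

$$\omega^c(t)=e^{-t}\omega(0),\qquad\dot\lambda^c=\omega^c-\omega_1^c\mathbf 1,\qquad\lambda^c(0)=\lambda(0).$$

Both $x^c$ and $\dot x^c$ are bounded by $C$. For $i\in\mathcal T$, put $\Theta_i=\lambda_i^c-\lambda_i^*$. Then $\Theta_1\equiv0$, $\Theta_i(0)=0$, and $|\Theta_i|\le C(1+\Sigma)$. Safety of $\alpha^*$ gives $|\dot\Theta_i|\le C$. Consequently, for some $C_0$ depending only on $\rho$ and the network data,

$$|\Theta_i(t)|\le C_0(1+\Sigma)(1-e^{-t}).$$

Fix $s\ge0$ and set

$$\epsilon=\min\Big\{1,\frac\kappa2,\frac\nu{C_0(1+\Sigma)}\Big\},\qquad\chi(t)=\frac1{\cosh(\epsilon(t-s))}.$$

We have $|\dot\chi|\le\epsilon\chi$, $|\ddot\chi|\le\epsilon^2\chi$, and $\chi(t')\le e^{\epsilon|t-t'|}\chi(t)$. The curve $y=(1-\chi)x^*+\chi x^c$ starts at $x(0)$ and satisfies

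$$\dot y=Ay+B\big(p+(1-\chi)\alpha^*\big)+d_c,\qquad d_c=\chi(\dot x^c-Ax^c-Bp)+\dot\chi(x^c-x^*).$$

Here $|d_c|\le C\chi$, and $(d_c)_i^\lambda=\dot\chi\Theta_i$ for $i\in\mathcal T$.

Apply Lemma IV.1 with defect $d_c$, $\xi(0)=0$, and $\xi_i^\omega=\dot\chi\Theta_i$. By (15), $\xi^\lambda_{\mathcal T}\equiv0$. Hence $g\le C\chi$, and (14) with $\epsilon\le\kappa/2$ gives $|v|\le C\chi$.

The input $(1-\chi)\alpha^*+v$ generates the trajectory $y+\xi$, whose frequency at $i\in\mathcal T$ is

$$(1-\chi)\omega_i^*+\chi\Big(e^{-t}\omega_i(0)+\frac{\dot\chi}\chi\Theta_i\Big).$$

Since $|\dot\chi\Theta_i/\chi|\le\nu(1-e^{-t})$, this is a convex combination of points of $S_i$. The input is therefore safe, and first-order optimality of $\alpha^*$ gives

$$\int_0^\infty\sum_ic_i\alpha_i^*(v_i-\chi\alpha_i^*)\,dt\ge0.$$

Thus $\int\chi|\alpha^*|^2\le C\int\chi|\alpha^*|$. By the Cauchy–Schwarz inequality,

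$$\int_0^\infty\chi|\alpha^*|^2\,dt\le C\int_0^\infty\chi\,dt\le C/\epsilon\le C(1+\Sigma).$$

On $[s,s+1]$ we have $\chi\ge1/\cosh1$. Since $s$ is arbitrary, (18) gives $U^2\le C(1+U)$. Hence $U\le C$, and then $\Sigma\le C$. ∎

**Lemma IV.5** *(Total cost of the plans).* There is $R_\rho$, depending only on $\rho$ and the network data, with the following property. If $R=R_\rho$, the scenario is in $\mathcal P_\rho$, and the forecasts are bounded by $\rho$, then every problem (8) is feasible. Moreover,

$$Q:=\sum_j\int_{W_j}\phi_j\,\ell(z_j,u_j)\,dt\quad\text{satisfies}\quad\sqrt Q\le\sqrt{J^*}+K\eta.$$

*Proof.* On $W_j$, apply Lemma IV.1 with $\xi(s_j)=0$, $\xi^\omega_{\mathcal T}\equiv0$, and defect $B(p-\hat p_j)$. By (15), $\xi^\lambda_{\mathcal T}\equiv0$, so $g\le K|\hat p_j-p|$. Define

$$z_j'=x^*+\xi-\hat x_j,\qquad u_j'=\alpha^*+v.$$

Then $\dot z_j'=Az_j'+Bu_j'$ and $z_0'(0)=0$. The targeted frequencies of $\hat x_j+z_j'$ are those of $x^*$, and hence are safe. By Lemma IV.4, (6), (14), and $\sup|x^o|\le C$, both $\sup|z_j'|$ and the norms of $u_j'$ on unit intervals are bounded by some $R_\rho$ independent of $j$ and $h$. So $(z_j',u_j')$ is feasible.

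With $z^*=x^*-x^o$, Lemma IV.1 and (6) also give

$$\|z_j'-z^*\|_{W_j}+\|u_j'-\alpha^*\|_{W_j}\le K\|\hat p_j-p\|_{W_j}.$$

By (4) and (7), $\sum_j\int\phi_j\ell(z^*,\alpha^*)\,dt=J^*$. The claim follows from optimality of the plans and the triangle inequality for the norm $(\sum_j\int\phi_j\ell)^{1/2}$. ∎

We can now state the main result.

**Theorem IV.6** *(Double-layered control with convergence, frequency, and effort guarantees).* Under Assumption III.1, consider (1) with the controller given by (3), (5), (8), (9), and (11)–(13).

**(a)** For all parameter values with $2\tau\le H$, all initial states, and all forecasts, requirements (i)–(iii) hold. In addition, $\alpha_{MPC}$ vanishes after a finite time, and $\alpha_{DF}(t)$ and $\alpha(t)$ tend to zero.

**(b)** For every $\rho>0$ there are $R$, $\tau$, and $C$, depending only on $\rho$ and the network data, such that for every $H\ge2\tau$, every scenario in $\mathcal P_\rho$, and all forecasts bounded by $\rho$,

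$$\sqrt{J(\alpha)}\le\sqrt{\Big(1+\frac C{H^2}\Big)J^*}+C\eta. \tag{19}$$

In particular, exact forecasts give $J(\alpha)\le(1+C/H^2)J^*$.

*Proof.* **(a)** The first two terms of (12) form a convex combination of $q_i$ and $\sigma_k\nu$, both of which lie in $S_i$. The third term vanishes for $t\ge t_0$. It vanishes identically if $\omega_i(0)\in S_i$, because $\tilde x(0)=x(0)$. Since $\omega_i\equiv r_i$, this proves (i) and (ii).

We next show that $\sup_{W_j}|\hat p_j-p|\to0$. For large $l$ we have $\varepsilon_l'=0$, so the sums in (5) are eventually nondecreasing. If they eventually exceed $\Gamma$, then $\hat p_j=p^*=p$ for all large $j$. Otherwise $\sum_l\varepsilon_l<\infty$, so $\varepsilon_l\to0$. The claim holds in both cases.

By (6), $\sup_{W_j}|\hat x_j-x_\infty|\to0$. For large $j$, the pair $(0,0)$ is therefore feasible, and hence optimal, in (8). It follows that $\alpha_{MPC}$ is eventually zero and $\tilde x\to x_\infty$. Since $\sum_j\dot\phi_j=0$, (10) gives $d\to0$, and then $\dot{\tilde x}\to0$.

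In particular, $q=\tilde\omega_{\mathcal T}$ eventually and $m_{k,i}\to\nu\tau/2=2\mu$, so all large $k$ are regular. Once the last term in (16) is below $\mu/2$, the quantity $\operatorname{osc}\delta_k$ drops by at least $\mu/2$ per step until it is at most $\mu$. From then on it is bounded by that last term, and so it tends to zero. By (17), $g\to0$. Now (14) gives $x-\tilde x\to0$ and $\alpha_{DF}\to0$, which completes (a).

**(b)** We may assume $\eta<\infty$. Take $R=R_\rho$. There is $X>0$, depending only on $\rho$ and the network data, such that $|\hat x_j+z_j|\le X$ on every $W_j$. Set $\tau=26X/\nu$, so that $\mu=13X/2$.

*Step 1: every $k$ is regular.* All plans are feasible by Lemma IV.5, so $\tilde\omega_i\in S_i$ and $q_i=\tilde\omega_i$ for $i\in\mathcal T$. The third term of (12) is zero. From (4), (10), and $h\ge\tau$,

$$|\tilde x|\le X,\qquad\int_{I_k}|d^\lambda|\,dt\le\pi X. \tag{20}$$

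We have $q_i-q_1=\dot{\tilde\lambda}_i-d_i^\lambda$ and $\int_{I_k}|\dot b|\,dt=2$. Integration by parts gives $\big|\int_{I_k}b(q_i-q_1)\,dt\big|\le(2+\pi)X$. By the choice of $\sigma_k$,

$$m_{k,i}\ge\nu\tau/2-(2+\pi)X=(11-\pi)X\ge\mu.$$

*Step 2: the tracking error is controlled by the defect.* We have $\delta_0=0$ and $2\pi X\le\mu$. Induction on (16) and (20) shows that $\operatorname{osc}\delta_k\le\mu$ for all $k$. Therefore

$$\operatorname{osc}\delta_{k+1}\le2\sqrt\tau\,\|d\|_{I_k}.$$

The signals $\tilde x$, $p$, and $d$ are bounded by $C$, and $\|\alpha_{MPC}\|_{I_k}\le C$ by (8). Hence $\|\dot{\tilde\omega}\|_{I_k}\le C$. Squaring (17), integrating, and summing over $k$ gives $\|g\|\le C\|d\|$. By Lemma IV.1,

$$\|x-\tilde x\|+\|\alpha_{DF}\|\le C\|d\|. \tag{21}$$

*Step 3: disagreement between plans lowers the cost of their blend.* Define

$$V=\sum_j\int_{W_j}\phi_j\,\ell(z_j-\tilde z,\,u_j-\alpha_{MPC})\,dt.$$

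Since $\ell$ is quadratic and the weights sum to one,

$$\int_0^\infty\ell(\tilde z,\alpha_{MPC})\,dt=Q-V. \tag{22}$$

Using $\sum_j\dot\phi_j=0$, rewrite (10) as

$$d=\sum_j\dot\phi_j(z_j-\tilde z)+\sum_j\dot\phi_j(\hat x_j-x^o)+B\sum_j\phi_j(\hat p_j-p).$$

By the Cauchy–Schwarz inequality and (4), the squared norm of the first sum is at most $(\pi/h)^2\sum_j\phi_j|z_j-\tilde z|^2$. Positive definiteness of $\ell$ and (6) now give

$$\|d\|\le K\sqrt V/h+C\eta. \tag{23}$$

*Step 4: the effort bound.* Decompose

$$(x-x^o,\alpha)=(\tilde z,\alpha_{MPC})+(x-\tilde x,\alpha_{DF})+\Big(\sum_j\phi_j(\hat x_j-x^o),\,0\Big).$$

All three terms lie in $L^2$, so (7) applies to the left-hand side. Using (6) and (21)–(23), followed by the Cauchy–Schwarz inequality in $\mathbb R^2$, we obtain

$$\sqrt{J(\alpha)}\le\sqrt{Q-V}+\frac Ch\sqrt V+C\eta\le\sqrt{\Big(1+\frac{C^2}{h^2}\Big)Q}+C\eta.$$

Lemma IV.5 and $h\ge\max\{\tau,H/4\}$ yield (19). ∎

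**Remark IV.7** *(Comparison with the earlier design).* The controller of [1] has no finite ratio on any $\mathcal P_\rho$, whatever its horizon. Take $p\equiv0$ and $\omega_1(0)\ne0$, with $x(0)$ so small that the open-loop frequencies never reach the activation thresholds of its top layer. Then $J^*=0$. If that controller spent no effort, the state would follow $x^o$, so its top layer, and hence its bottom layer, would output zero. Its filter equation is $\dot\alpha_{MPC,1}=-\alpha_{MPC,1}/T_1-\omega_1+\hat u_{MPC,1}$, with $|\hat u_{MPC,1}|\le\epsilon_1|\alpha_{MPC,1}|$. This would force $\omega_1\equiv0$, a contradiction. •

## V. Limits on the achievable effort

This section shows that the rate in Theorem IV.6(b) cannot be improved in general, and that some bound on the injections is needed.

A *controller with preview $H$* is any rule assigning inputs to scenarios such that two scenarios with the same $x(0)$ and the same $p$ on $[0,t+H]$ receive the same input on $[0,t]$. It is *$\Lambda$-competitive* on a class of scenarios if, for each of them, its input is safe and $J(\alpha)\le\Lambda J^*$. With exact forecasts, the controller of Section IV has preview $H$.

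Write $\lambda[v],\omega[v]$ for the solution of $\dot z=Az+Bv$ with $z(0)=0$. We use the two profiles

$$\Pi_N(t)=\min\{t,1,(N+1-t)_+\},\qquad\zeta(t)=6t(1-t)1_{[0,1]}(t).$$

The first equals one on $[1,N]$, and the second has unit integral.

**Theorem V.1** *(Optimality of the quadratic rate).* Suppose that two targeted buses, labeled $1$ and $2$, satisfy $\bar\omega_1=\bar\omega_2=\min_{i\in\mathcal T}\bar\omega_i$. There are $\rho_0,c>0$, depending only on the network data, such that the following holds for all $\rho\ge\rho_0$ and $H\ge1$. Every controller with preview $H$ that is $\Lambda$-competitive on $\mathcal P_\rho$ satisfies

$$\Lambda\ge1+c/H^2.$$

*Proof.* We construct two scenarios that hold both buses at their limit for a long time. The best angle between the buses depends on which scenario occurs, and the controller learns this too late.

*Step 1: the scenarios.* Let $\langle\cdot,\cdot\rangle$ be the inner product on inputs with $\langle v,v\rangle=J(v)$. For $T\ge H$, put $N=2T+1$ and

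$$\psi(t)=(1-|t-T-1|/T)_+,$$

which is supported on $[1,N]$. Define inputs $\vartheta_1,\vartheta_2$ by

$$\langle\vartheta_i,v\rangle=-\int_0^\infty\psi\,\omega_i[v]\,dt\quad\text{for all inputs }v\in L^2, \tag{24}$$

and let $\vartheta=(\vartheta_1-\vartheta_2)/2$. Since $\dot\lambda_2=\omega_2-\omega_1$, integration by parts gives

$$\langle\vartheta,v\rangle=-\frac12\int_0^\infty\dot\psi\,\lambda_2[v]\,dt. \tag{25}$$

By Fubini's theorem,

$$\vartheta_i(t)=\int_0^\infty G_i(s)\psi(t+s)\,ds,\qquad\vartheta(t)=\int_0^\infty G(s)\dot\psi(t+s)\,ds,$$

where the kernels are built from $e^{As}B$, decay exponentially, and do not depend on $T$. Thus these inputs are continuous, vanish after time $N$, and satisfy $|\vartheta_i|\le K$ and $|\vartheta|\le K/T$.

For any signal $v$, write $v^-=v1_{[0,T+1]}$. Set $\beta_1=\vartheta_1-\vartheta^-$ and $\beta_2=\vartheta_2+\vartheta^-$. Scenario $i\in\{1,2\}$ has $x(0)=0$ and

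$$p^{(i)}=\bar\omega_1\big(\dot\Pi_NM\mathbf 1+\Pi_NE\mathbf 1\big)-\beta_i.$$

Both scenarios lie in $\mathcal P_{\rho_0}$ for some $\rho_0$ independent of $T$. They agree on $[0,T+1]$, where $\beta_1=\beta_2$. In scenario $i$, the input $\beta_i+v$ produces the frequencies $\bar\omega_1\Pi_N\mathbf 1+\omega[v]$. In particular, $\beta_i$ is safe, so the optimal values satisfy $J_i^*\le J(\beta_i)\le KT$.

*Step 2: the controller gains little over $\beta_i$.* Write its input in scenario $i$ as $\beta_i+v_i$, where $v_i\in L^2$ by competitiveness. Safety gives $\omega_i[v_i]\le0$ on $[1,N]$, so $\langle\vartheta_i,v_i\rangle\ge0$ by (24). The preview restriction gives $v_1=v_2$ on $[0,T+1-H]$. With $\vartheta'=\vartheta1_{[T+1-H,T+1]}$, it follows that

$$\begin{aligned}\sum_{i=1}^2\big(J(\beta_i+v_i)-J(\beta_i)\big)&\ge J(v_1)+J(v_2)-2\langle\vartheta',v_1-v_2\rangle\\ &\ge-2J(\vartheta')\ge-K_1H/T^2.\end{aligned} \tag{26}$$

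*Step 3: the optimum gains more.* By Lemma IV.1, there is an input $w$ with

$$\omega_2[w]=\zeta(t)-\zeta(t-N),\qquad\omega_l[w]=0\quad\text{for }l\in\mathcal T\setminus\{2\}.$$

The associated $g$ is bounded by $K$ and supported on $[0,N+1]$. Hence the response to $w$ is bounded by $K$, and $J(w)\le K_2T$. Also, $\lambda_2[w]=1$ on $[1,N]$.

The input $\beta_i+\epsilon w$ is safe in scenario $i$ whenever $|\epsilon|\le\nu/6$. Indeed, on $[0,1]$ the frequency of bus $2$ is $t\bar\omega_1+(1-t)6\epsilon t$, a convex combination of points of $S_2$. The interval $[N,N+1]$ is handled in the same way, and the targeted frequencies are otherwise unchanged.

By (24), $\langle\vartheta_i,w\rangle=0$. The response $\lambda_2[w^-]$ equals one on $[1,T+1]$, where $\dot\psi=1/T$, and afterwards it decays exponentially from a bounded state. By (25),

$$\big|\langle\vartheta^-,w\rangle+\tfrac12\big|=\big|\langle\vartheta,w^-\rangle+\tfrac12\big|\le K/T.$$

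For large $T$, therefore, $|\langle\beta_i,w\rangle|\ge1/4$ and $1/(4K_2T)\le\nu/6$. Taking $|\epsilon|=1/(4K_2T)$, with sign opposite to that of $\langle\beta_i,w\rangle$, gives

$$J_i^*\le J(\beta_i)-\frac{|\epsilon|}2+\epsilon^2K_2T=J(\beta_i)-\frac1{16K_2T}. \tag{27}$$

*Step 4: conclusion.* Choose $T=K_3H$, with $K_3\ge\max\{1,16K_1K_2\}$ large enough for Step 3. By (26) and (27),

$$(\Lambda-1)(J_1^*+J_2^*)\ge\frac1{8K_2T}-\frac{K_1H}{T^2}\ge\frac1{16K_2T}.$$

Since $J_1^*+J_2^*\le KT$, we conclude that $\Lambda-1\ge c/H^2$. ∎

The hypothesis of Theorem V.1 holds whenever there are at least two targeted buses and all have the same safe interval, as in the case study of [1]. For every such network and every $\rho\ge\rho_0$, Theorems IV.6 and V.1 show that the best competitive ratio on $\mathcal P_\rho$ is $1+\Theta(H^{-2})$ as $H\to\infty$.

**Proposition V.2** *(Necessity of a bound on the injections).* If $|\mathcal T|\ge2$, then no controller with finite preview has a finite competitive ratio on $\bigcup_{\rho>0}\mathcal P_\rho$.

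*Proof.* Let $1,2\in\mathcal T$, $N>H+2$, and $\epsilon=\nu/6$. Any continuous, piecewise smooth, compactly supported $\omega^o$ with $\omega^o(0)=0$ is the open-loop frequency of a scenario with $x(0)=0$. To see this, obtain $\lambda^o$ by integration and take $p=M\dot\omega^o+E\omega^o+L\lambda^o$, which is eventually constant and balanced.

In the first scenario, let $\omega_1^o=\underline\omega_1\Pi_N$ and $\omega_2^o=\bar\omega_2\Pi_N$, with all other components zero. In the second, add $\epsilon\zeta(t-H-1)$ to $\omega_2^o$. Taking left-continuous injections, the two scenarios agree on $[0,H+1]$. The first has $J^*=0$, so a competitive controller applies no input in it. Its input $\alpha$ in the second scenario therefore vanishes on $[0,1]$.

Safety in the second scenario requires $\omega_1[\alpha]\ge0$ and $\omega_2[\alpha]\le-\epsilon\zeta(t-H-1)$ on $[1,N]$. Hence $\lambda_2[\alpha]\le-\epsilon$ on $[H+2,N]$. Since $A$ is Hurwitz,

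$$\epsilon^2(N-H-2)\le\|\lambda_2[\alpha]\|^2\le KJ(\alpha).$$

On the other hand, Lemma IV.1 provides an input $w$ with $\omega_2[w]=\epsilon(\zeta(t)-\zeta(t-H-1))$ and zero frequency response at the other targeted buses. This input is safe in the second scenario, and its effort is finite and independent of $N$. Letting $N\to\infty$ proves the claim. ∎

## VI. Conclusions

We have added an effort guarantee to double-layered transient frequency control of linearized power networks. Safety and convergence hold for arbitrary forecasts. For safe initial frequencies, bounded data, and exact forecasts of sufficient length $H$, the effort is within a factor $1+C/H^2$ of the optimum. This rate is the best possible when two targeted buses share the tightest upper limit and the bound on the data is large enough. The constant $C$ and the required horizon depend on the network and on that bound, and we have not optimized them. Regional implementations, actuator limits, and nonlinear power flows remain to be studied.
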